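# The optimal delay of polynomial-time Bayesian quickest change detection for unnormalized and score-based models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The smallest average delay that an efficient procedure can guarantee is determined for Bayesian change detection with unnormalized densities. Suppose that one part of the log-likelihood ratio, with post-change mean $J$, can be normalized. A Shiryaev-type algorithm is proposed that estimates the remaining constant from the monitored data. Its delay is given by an explicit formula involving $J$ and a Jensen-Shannon divergence. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no polynomial-time procedure can guarantee a smaller delay, even when given complete formulas for both unnormalized densities. The two bounds differ by $O(\log|\log\alpha|+\log(1/\rho))$, where $\alpha$ is the false alarm probability and $\rho$ is the parameter of the geometric prior. For a bias change in a Gauss-Bernoulli restricted Boltzmann machine, $J$ is the Fisher divergence. For a fixed prior, the Hyvärinen score-based Shiryaev algorithm is therefore minimax optimal among efficient procedures up to an additive constant, even when the Kullback-Leibler divergence is much larger than the Fisher divergence.

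**KEYWORDS** Computational lower bound; Fisher divergence; Jensen-Shannon divergence; Shiryaev algorithm; unnormalized models

## 1. INTRODUCTION

The classical theory of Bayesian quickest change detection has two halves. The Shiryaev algorithm detects a change at a rate given by the Kullback-Leibler divergence, and no procedure is faster (Shiryaev 1963; Tartakovsky and Veeravalli 2005).

For high-dimensional models with intractable normalizing constants, that algorithm cannot be run. Banerjee and Tarokh (2024) replaced its log-likelihood ratio with a difference of Hyvärinen scores, and obtained a delay governed by the Fisher divergence. They observed that this delay is generally larger than the classical one. Their theory has no second half: it does not say whether a better practical algorithm could recover the loss. Information bounds cannot settle this, because an unnormalized density determines its normalizing constant. The obstruction, if there is one, is computational.

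This article supplies the second half. Write the log-likelihood ratio as the sum of a part that can be normalized, with post-change mean $J$, and a part known only up to a constant. Let $G(k,m)$ be the Jensen-Shannon information in the latter part between $k$ pre-change and $m$ post-change observations. Let $\Psi$ be the prior mean of the solution $m$ of

$$m\big(J+|\log(1-\rho)|\big)+G(\nu-1,m)=|\log\alpha|,$$

where $\nu$ is the change point. We prove the following.

1. An explicit algorithm has average delay at most $\Psi+O(\log|\log\alpha|+\log(1/\rho))$.
2. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, every efficient procedure with a universal false alarm guarantee has delay at least $\Psi-O(1)$ on some model that is statistically equivalent to the given one.
3. The best rate that can be guaranteed efficiently moves from $J+|\log(1-\rho)|$ to the Kullback-Leibler divergence as $\rho|\log\alpha|$ goes from $\infty$ to $0$.
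4. The lower bound already holds for restricted Boltzmann machines, where $J$ is the Fisher divergence. For fixed $\rho$, the score-based Shiryaev algorithm meets it up to an additive constant.

The lower bounds are worst-case statements, and do not assert that every model is hard. To our knowledge, they are the first computational lower bounds for this problem that have the exact leading constant.

Section 2 gives the background, and Section 3 reviews the score-based algorithm. Sections 4 and 5 define and analyze the new algorithm. Section 6 proves the lower bound, Section 7 derives the asymptotics, and Section 8 treats restricted Boltzmann machines.

## 2. BACKGROUND AND MOTIVATION

The observations $X_1,X_2,\ldots$ are independent, with density $f_0$ for $n<\nu$ and $f_1$ for $n\ge\nu$. The prior is $\mathsf P(\nu=k+1)=\rho(1-\rho)^k$, $k\ge0$. We write $\mathsf E_\nu$ for expectation given the change point, and put

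$$b=|\log\alpha|,\qquad \kappa=|\log(1-\rho)|.$$

For a possibly randomized stopping rule $\tau\ge1$, define

$$\mathrm{PFA}(\tau)=\mathsf P(\tau<\nu)=\mathsf E_\infty[e^{-\kappa\tau}],\qquad \mathrm{ADD}(\tau)=\mathsf E[(\tau-\nu+1)^+].$$

We are given functions $\tilde f_j\propto f_j$ with a common support. Thus

$$\ell:=\log\frac{f_1}{f_0}=\log\frac{\tilde f_1}{\tilde f_0}-c,\qquad c=\log\frac{\int\tilde f_1}{\int\tilde f_0},$$

and $c$ is unknown. For smooth positive densities on Euclidean space, the scores $\nabla\log f_j$ give such functions by line integration. We assume that $D:=D(f_1\|f_0)=\mathsf E_1[\ell]$ is finite. For fixed $\rho$, the Shiryaev algorithm, which needs $c$, has $\mathrm{ADD}\sim b/(D+\kappa)$ as $\alpha\to0$.

Three lines of earlier work are relevant.

1. *Algorithms for unnormalized models.* The score of Hyvärinen (2005) was used for change detection by Wu et al. (2024) and Banerjee and Tarokh (2024). Weighted and multiscale versions appear in Moushegian, Banerjee, and Tarokh (2025) and Adibi et al. (2026). Adibi et al. (2024) approach the Kullback-Leibler rate using a sampling oracle. Dombowsky, Engelhardt, and Ramdas (2026) normalize likelihood ratios using Markov chains, with power that depends on mixing. These works do not bound what all efficient procedures can do.

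2. *Unknown pre-change distributions.* The pre-change law can be learned from the monitored data (Pollak and Siegmund 1991; Saha and Ramdas 2026; Bhattacharyya and Ramdas 2026). The function $G$ is the exponent in Gutman's (1989) two-sample problem. Kong et al. (2003) proposed treating an intractable integral by pretending that its base measure is unknown. Our lower bound shows that, in the worst case, efficient detectors are bound by this pretense.

3. *Hardness.* Restricted Boltzmann machines are hard to normalize approximately (Long and Servedio 2010). Identity testing is hard for several graphical models (Bezáková et al. 2020; Blanca et al. 2021). Those results show that a task is infeasible. Here detection is feasible, the detector receives samples from both laws, and the question is the exact delay.

A model is presented to a rule as a bit string, called its description. The rule may use a random seed with any distribution that does not depend on the model or the data.

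**Definition 2.1.** A rule $\tau$ is *efficient* if, for each $n$, there is a polynomial $p_n$ with the following property. For each seed value and description length $l$, the indicator of $\{\tau\le n\}$ is computed by a Boolean circuit of size at most $p_n(l)$. Its inputs are the description and the coordinates of $X_1,\ldots,X_n$, clipped to $[-2^{p_n(l)},2^{p_n(l)}]$ and rounded down to $p_n(l)$ binary places.

This covers every randomized algorithm whose work per observation is polynomial in the size of the model. Such an algorithm may run Markov chains, train networks, or inspect the formulas. Its cost may depend on $n$, $\alpha$ and $\rho$ in any way. As is customary, the algorithms we propose are described in exact arithmetic.

The assumption $\mathrm{NP}\not\subset\mathrm{P/poly}$ says that Boolean satisfiability has no circuits of polynomial size. It holds unless the polynomial hierarchy collapses (Karp and Lipton 1980).

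We also use the inequality of Lorden (1970). If a random walk has i.i.d. steps $\xi$ with mean $\mu>0$, the first time it exceeds $x\ge0$ has mean at most

$$x/\mu+\mathsf E[\xi^2]/\mu^2. \tag{2.1}$$

## 3. SCORE-BASED SHIRYAEV ALGORITHM

The Hyvärinen score and the Fisher divergence are

$$\mathcal S_{\rm H}(x,f)=\tfrac12\|\nabla\log f(x)\|^2+\Delta\log f(x),\qquad \mathbb D_{\rm F}=\tfrac12\mathsf E_1\|\nabla\ell(X)\|^2 .$$

Let $Z_\lambda(x)=\lambda\big(\mathcal S_{\rm H}(x,f_0)-\mathcal S_{\rm H}(x,f_1)\big)$. The algorithm of Banerjee and Tarokh (2024), with threshold $1/\alpha$, is

$$S_n=\frac{S_{n-1}+\rho}{1-\rho}\,e^{Z_\lambda(X_n)},\quad S_0=0,\qquad \tau_{ss}=\min\{n:S_n\ge1/\alpha\}.$$

They choose $\lambda$ so that $\mathsf E_\infty[e^{Z_\lambda}]=1-\rho$, and analyze the delay at $\nu=1$. We need the following variant, which has a weaker condition on $\lambda$ and averages over $\nu$.

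**Lemma 3.1.** *Suppose that $\mathsf E_\infty[e^{Z_\lambda}]\le1$, and that after the change $Z_\lambda$ has mean $\lambda\mathbb D_{\rm F}$ and variance $\sigma^2$. Then $\mathrm{PFA}(\tau_{ss})\le\alpha$ and*

$$\mathrm{ADD}(\tau_{ss})\le\frac{b+\log(1/\rho)}{\lambda\mathbb D_{\rm F}+\kappa}+1+\frac{\sigma^2}{(\lambda\mathbb D_{\rm F}+\kappa)^2}.$$

*Proof.* Under $\mathsf P_\infty$, the process $(1-\rho)^n(1+S_n)$ is a nonnegative supermartingale starting at $1$. Optional stopping gives the first claim. For the second, note that

$$\log S_{k+m}\ge\log\rho+\sum_{i=k+1}^{k+m}\big(Z_\lambda(X_i)+\kappa\big),$$

and apply (2.1) under each $\mathsf P_{k+1}$. □

## 4. A SHIRYAEV ALGORITHM FOR SPLIT LIKELIHOOD RATIOS

We first formalize the part of the likelihood ratio that can be normalized.

**Definition 4.1.** A *split* is a pair of real statistics $(U,V)$, computed from an observation $X$ and possibly from independent randomness, such that

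$$U+V=\log\frac{\tilde f_1(X)}{\tilde f_0(X)},\qquad \mathsf E_\infty[e^V\mid U]=1 .$$

We write $J=\mathsf E_1[V]$, and $P_0,P_1$ for the laws of $U$ before and after the change.

Every model has the split $V=0$. For another general example, let $X'$ be obtained from $X$ by any Markov kernel that is reversible for $f_0$, such as a few Metropolis steps. Let $e^U$ be the average of $\tilde f_1/\tilde f_0$ over $X$ and $X'$. Since $(X,X')$ is exchangeable before the change, this defines a split. It is the simplest form of the construction of Besag and Clifford (1989) used by Dombowsky, Engelhardt, and Ramdas (2026). A split with $J=\mathbb D_{\rm F}$ is given in Section 8.

Conditioning $e^\ell=e^{U+V-c}$ on $U$ gives

$$\frac{dP_1}{dP_0}(u)=e^{u-c},\qquad D=J+D(P_1\|P_0),\qquad J\ge0. \tag{4.1}$$

For real $k,m\ge0$, define

$$G(k,m)=\min_Q\big\{kD(P_0\|Q)+mD(P_1\|Q)\big\}.$$

The minimum is attained at $Q=(kP_0+mP_1)/(k+m)$. The function $G$ is concave, continuous, nondecreasing in each argument, and homogeneous of degree one. Taking $Q$ to be $P_1$, $P_0$ and the mixture, respectively, gives

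$$G(k,m)\le\min\Big\{kD(P_0\|P_1),\ mD(P_1\|P_0),\ k\log\big(1+\tfrac mk\big)+m\log\big(1+\tfrac km\big)\Big\}. \tag{4.2}$$

Let $F_k(m)=(J+\kappa)m+G(k,m)$, and let $y_k$ be the inverse function of $F_k$. Then $y_k$ is Lipschitz with constant $1/(J+\kappa)$, and $x/(D+\kappa)\le y_k(x)\le x/(J+\kappa)$. The quantity in the introduction is

$$\Psi=\sum_{k\ge0}\rho(1-\rho)^k\,y_k(b). \tag{4.3}$$

The classical Shiryaev statistic involves the unknown powers $e^{mc}$. We replace them with

$$M_{m,n}=\binom nm^{-1}\sum_{I\subset\{1,\ldots,n\},\,|I|=m}\exp\Big(\sum_{i\in I}U_i\Big).$$

The proposed algorithm is

$$\Lambda_{k,n}=\frac{\exp\big(\sum_{i=k+1}^n(U_i+V_i)\big)}{M_{n-k,n}},\qquad R_n=\frac1{(1-\rho)^n}\sum_{k=0}^{n-1}\rho(1-\rho)^k\Lambda_{k,n},$$

$$\tau_*=\min\{n:R_n\ge n(n+1)/\alpha\}.$$

The sums in $M_{m,n}$ are elementary symmetric polynomials in $e^{U_1},\ldots,e^{U_n}$. Step $n$ therefore costs one evaluation of the split and $O(n)$ arithmetic operations. The algorithm does not use $c$, $J$, $P_0$ or $P_1$.

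When $V=0$, the statistic $\Lambda_{k,n}$ is a permutation likelihood ratio of the kind studied by Lehmann and Stein (1949).

**Lemma 4.2.** *For $0\le k<n$, $\mathsf E_\infty[\Lambda_{k,n}]=1$.*

*Proof.* Conditioning on $U_1,\ldots,U_n$ removes the factors $e^{V_i}$. By exchangeability, $\exp(\sum_{i\in I}U_i)/M_{n-k,n}$ has the same mean for every $I$ of size $n-k$. The average of these ratios over $I$ is $1$. □

## 5. FALSE ALARM AND DELAY ANALYSIS OF THE PROPOSED ALGORITHM

The false alarm guarantee is universal.

**Theorem 5.1.** *For every model and every split, $\mathrm{PFA}(\tau_*)\le\alpha$.*

*Proof.* By Lemma 4.2, $(1-\rho)^n\mathsf E_\infty[R_n]\le1$. Markov's inequality gives

$$\mathrm{PFA}(\tau_*)\le\sum_{n\ge1}(1-\rho)^n\,\mathsf P_\infty\big(R_n\ge n(n+1)/\alpha\big)\le\sum_{n\ge1}\frac{\alpha}{n(n+1)}=\alpha. \qquad□$$

For the delay, we compare the statistic with a random walk near the expected crossing time.

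**Theorem 5.2.** *Suppose that $J>0$ and that $\mathsf E_1[e^{t\ell}]<\infty$ for some $t>0$. There is a constant $C$, depending only on the law of $(U,V)$, such that for all $\alpha\le1/e$ and $\rho\le1/2$,*

$$\mathrm{ADD}(\tau_*)\le\Psi+C\log(b/\rho).$$

*Proof.* Fix $k\ge0$ and work under $\mathsf P_{k+1}$. Constants do not depend on $k$, $\alpha$ or $\rho$. For real $y>0$ and integer $m\ge0$, put

$$g_y(u)=\frac{k+ye^{u-c}}{k+y},\qquad dQ_y=g_y\,dP_0,$$

$$T_m(y)=\sum_{i=k+1}^{k+m}\big(\ell(X_i)+\kappa\big)-\sum_{i=1}^{k+m}\log g_y(U_i).$$

By (4.1),

$$\mathsf E[T_m(y)]=F_k(y)+(m-y)\delta_y,\qquad \delta_y:=J+\kappa+D(P_1\|Q_y)\ge J. \tag{5.1}$$

*Step 1: a lower bound on the statistic.* Let $m\ge1$, $n=k+m$ and $p=m/n$. Expanding the product and keeping the terms of degree $m$,

$$\prod_{i=1}^ng_m(U_i)\ge\binom nmp^m(1-p)^k\,e^{-mc}M_{m,n}\ge\frac{e^{-mc}M_{m,n}}{n+1}.$$

The last inequality holds because $m$ is a mode of the binomial$(n,p)$ law. Hence

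$$\log R_n\ge\log\rho+T_m(m)-\log(n+1).$$

Set $B=B_0+b+\log(1/\rho)+3\log(k+1)$, where $B_0$ is a large constant chosen last. Since $n+1\le(k+1)(m+1)$,

$$\tau_*>k+m\quad\Longrightarrow\quad T_m(m)<B+3\log(m+1). \tag{5.2}$$

*Step 2: concentration.* For a post-change observation, let $\xi=\ell-\log g_y(U)$. Then $\mathsf E[e^{-\xi}]=1$ and $\xi\le\ell+(c-U)^+$. Also $\mathsf E[e^{c-U}]=1$. By the Cauchy-Schwarz inequality, $|\xi|$ has an exponential moment that is bounded uniformly in $k$ and $y$.

For a pre-change observation, let $\zeta=\log g_y(U)$. Then $\mathsf E[e^\zeta]=1$ and $e^{-\zeta}\le1+y/k$. Thus, for $|t|\le1/2$,

$$\log\mathsf E[e^{t(\zeta-\mathsf E\zeta)}]\le\mathsf E[e^{t\zeta}-1-t\zeta]\le Ct^2\,\mathsf E[e^\zeta+e^{-\zeta}-2]\le Ct^2y/k .$$

Summing over the independent terms, the centered cumulant generating function of $T_m(y)$ is at most $Ct^2(y+m)$ for $|t|\le t_0$, where $t_0>0$ is a constant. Chernoff's bound gives a constant $c_1>0$ such that

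$$\mathsf P\big(|T_m(y)-\mathsf E T_m(y)|\ge x\big)\le2\exp\Big(-c_1\min\Big\{\frac{x^2}{y+m},\,x\Big\}\Big). \tag{5.3}$$

*Step 3: changing the mixture.* For $m\ge1$, the weighted arithmetic-geometric mean inequality gives

$$\mathsf E\big[e^{T_m(y)-T_m(m)}\big]=\Big(\int\frac{g_m}{g_y}dP_0\Big)^k\Big(\int\frac{g_m}{g_y}dP_1\Big)^m\le\big(1+\chi^2(Q_m\|Q_y)\big)^n.$$

By data processing, this $\chi^2$ divergence is at most that between Bernoulli laws with parameters $m/n$ and $y/(k+y)$. The latter equals $k(m-y)^2/(n^2y)$. Therefore

$$\mathsf E\big[e^{T_m(y)-T_m(m)}\big]\le e^{(m-y)^2/y}. \tag{5.4}$$

*Step 4: summing the tail probabilities.* From now on let $y=y_k(B)$, which lies between two constant multiples of $B$. Let $\Delta=C_1\sqrt{B\log B}$ and $B'=B+C_2\log B$. We choose $C_1$, then $C_2$, and then $B_0$ sufficiently large.

- If $m>y+\Delta$, then $\mathsf E[T_m(m)]\ge B+J(m-y)$ and $3\log(m+1)\le J(m-y)/2$. By (5.2) and (5.3), $\mathsf P(\tau_*>k+m)\le2e^{-c_2(m-y)^2/m}$ for a constant $c_2>0$. This is at most $2/B$ for $m\le2y$, and at most $2e^{-c_2m/4}$ for $m>2y$.
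- If $|m-y|\le\Delta$, then (5.2), (5.4) and Markov's inequality give $\mathsf P(\tau_*>k+m)\le\mathsf P(T_m(y)<B')+1/B$.
- If $m<y-\Delta$, then $\mathsf E[T_m(y)]\le B-J\Delta$. By (5.3), $\mathsf P(\tau_*>k+m)\le1\le\mathsf P(T_m(y)<B')+2/B$.

Consequently,

$$\mathsf E[(\tau_*-k)^+]\le\sum_{m\ge0}\mathsf P\big(T_m(y)<B'\big)+C.$$

The process $T_m(y)-T_0(y)$ is a random walk with drift $\delta_y$, independent of $T_0(y)$. The expected number of times it lies below $x$ is at most $x^+/\delta_y+C$. Indeed, (2.1) bounds the time to exceed $x^+$, and the exponential moment in Step 2 bounds the expected number of later visits.

By (5.1), $B'-\mathsf E[T_0(y)]=y\delta_y+C_2\log B$. Also, using $(z-a)^+\le z^2/(4a)$ for $a>0$,

$$\mathsf E[(T_0(y)-B')^+]\le\frac{\mathrm{Var}\,T_0(y)}{4y\delta_y}\le C.$$

It follows that

$$\mathsf E[(\tau_*-k)^+]\le y+C\log B\le y_k(b)+C(B-b)+C\log b.$$

Average over $k=\nu-1$, and use $\mathsf E[\log\nu]\le\log(1/\rho)$. □

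## 6. LOWER BOUND FOR ALL EFFICIENT ALGORITHMS

In this section, we append bits to each observation in a way that leaves the statistical problem unchanged but makes $c$ hard to verify.

Fix any pair $(f_0,f_1)$ and any split. By including the auxiliary randomness in $X$, we may assume that $(U,V)$ is a function of $X$. Partition the real line into $r$ intervals of positive $P_0$-probability. Let the *label* $a(x)\in\{1,\ldots,r\}$ be the index of the interval containing $U(x)$. Let $\bar P_0,\bar P_1$ be its laws before and after the change.

We regard a Boolean formula of length $s$ bits as a function on $\{0,1\}^s$, with unused variables required to be zero. It is *open* if it has exactly one solution, and *closed* if it has none. Take an $r\times N$ array $(\phi_{a,i})$ of open or closed formulas of length $s$, with $N_a\ge1$ open formulas in row $a$. The *gated model* described by this array has observations $(x,i,w)$ and unnormalized densities

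$$\tilde F_j(x,i,w)=\tilde f_j(x)\,\phi_{a(x),i}(w),\qquad j=0,1. \tag{6.1}$$

Under $F_j$, the label $a$ has probability proportional to $\bar P_j(a)N_a$. Given $a$, the variable $X$ has law $f_j(\cdot\mid a)$, the column $i$ is uniform among the open formulas of row $a$, and $w$ is the solution of that formula.

Gating reweights $X$ by a function of $U$, so $(U,V)$ is a split of every gated model. If all formulas are open, then $X$ has density exactly $f_j$, and the law of $(i,w)$ given $X$ does not depend on $j$. Such a model is statistically equivalent to the original pair. It has the same likelihood ratio, the same law of $(U,V)$, and the same $\Psi$.

**Theorem 6.1.** *Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. Fix a pair with $D<\infty$, a split, $\alpha,\rho\in(0,1)$ and $\varepsilon>0$. There are a partition and integers $n,N$ with the following property. Let $\tau$ be an efficient rule whose false alarm probability on gated models is at most $\alpha+o(1)$, uniformly as $s\to\infty$. Then, for infinitely many $s$, there is a gated model with all formulas open on which*

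$$\mathrm{ADD}(\tau)\ge\mathrm{ADD}(\tau\wedge n)\ge\Psi-\frac1{J+\kappa}-\varepsilon .$$

The proof uses two lemmas. The first is statistical. For a law $Q$ on labels, put $f_Q=\sum_aQ(a)f_0(\cdot\mid a)$. Let $\mathcal Q$ be the set of mixtures of $\bar P_0$ and $\bar P_1$, and let

$$\delta=D(P_1\|P_0)-D(\bar P_1\|\bar P_0)\ge0 .$$

Refining the partition makes $\delta$ arbitrarily small.

**Lemma 6.2.** *Let $\alpha'\ge\alpha$. Let $\sigma$ be a bounded randomized stopping rule such that $\mathsf E[e^{-\kappa\sigma}]\le\alpha'$ whenever the data are i.i.d. with density $f_Q$, $Q\in\mathcal Q$. Then, for the pair $(f_0,f_1)$,*

$$\Big(1+\frac{\delta}{J+\kappa}\Big)\mathrm{ADD}(\sigma)\ge\Psi-\frac{1+\log(\alpha'/\alpha)}{J+\kappa}.$$

*Proof.* Let $m_k=\mathsf E_{k+1}[(\sigma-k)^+]$. The rule $\sigma\vee k$ also satisfies the hypothesis. Change measure from i.i.d. $f_Q$ to $\mathsf P_{k+1}$ at time $\sigma\vee k$. Jensen's inequality and Wald's identity give

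$$\log\alpha'\ge-\kappa(k+m_k)-kD(f_0\|f_Q)-m_kD(f_1\|f_Q).$$

By the chain rule and (4.1),

$$D(f_0\|f_Q)=D(\bar P_0\|Q),\qquad D(f_1\|f_Q)=D(\bar P_1\|Q)+J+\delta.$$

Choose $Q=(k\bar P_0+m_k\bar P_1)/(k+m_k)$. By data processing, $kD(\bar P_0\|Q)+m_kD(\bar P_1\|Q)\le G(k,m_k)$. Thus

$$F_k(m_k)\ge b-\big(\log(\alpha'/\alpha)+\kappa k+\delta m_k\big).$$

Since $F_k$ has slope at least $J+\kappa$,

$$m_k\ge y_k(b)-\frac{\log(\alpha'/\alpha)+\kappa k+\delta m_k}{J+\kappa}.$$

Average over the prior, and use $\kappa\,\mathsf E[\nu-1]=\kappa(1-\rho)/\rho\le1$. □

The second lemma is a standard application of the minimax theorem to circuits; see Lipton and Young (1994).

**Lemma 6.3.** *Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$, and fix a polynomial $p$ and $\eta>0$. For infinitely many $s$, there are laws $\mathcal Y$ on open formulas and $\mathcal N$ on closed formulas of length $s$ such that every circuit $\mathcal C$ of size at most $p(s)$ satisfies*

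$$\mathsf E_{\phi\sim\mathcal Y}[\mathcal C(\phi)]-\mathsf E_{\phi\sim\mathcal N}[\mathcal C(\phi)]\le\eta .$$

*Proof.* Suppose this fails for all large $s$. The minimax theorem for finite games gives a random circuit of size at most $p(s)$ with $\mathsf E[\mathcal C(\phi)]-\mathsf E[\mathcal C(\phi')]\ge\eta$ for every open $\phi$ and closed $\phi'$. By Hoeffding's inequality and a union bound, some average of $O(s/\eta^2)$ such circuits is within $\eta/3$ of $\mathsf E[\mathcal C(\phi)]$ on all formulas of length $s$. Thresholding this average separates open from closed formulas with a circuit of polynomial size.

Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability, and that turns a satisfiable formula into a uniquely satisfiable one with inverse-polynomial probability. Apply it polynomially many times, and accept if the separating circuit ever accepts. The error on inputs of length $s$ can be made smaller than $2^{-s}$, so one choice of the random bits works for all of them. This gives polynomial-size circuits for satisfiability, a contradiction. □

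*Proof of Theorem 6.1.* Choose the partition and $\alpha'>\alpha$ so that the conclusion of Lemma 6.2 implies $\mathrm{ADD}(\sigma)\ge\Psi-1/(J+\kappa)-\varepsilon$. Put $\eta=(\alpha'-\alpha)/5$ and $p_*=\min_{j,a}\bar P_j(a)>0$. Choose $n$, and then $N$, so that

$$e^{-\kappa n}\le\eta,\qquad n^2/(Np_*^2)\le\eta .$$

On gated models, the circuits computing $\{\tau\le j\}$, $j<n$, have size bounded by one polynomial in $s$. Apply Lemma 6.3 with this polynomial and with $\eta/(rN)$ in place of $\eta$. Take any resulting $s$ large enough that the false alarm probability is at most $\alpha+\eta$.

Define a randomized rule $\sigma$ for the original observations as follows. Draw all $rN$ formulas independently from $\mathcal Y$. To each $X_t$, append a uniform column $I_t$ and the solution of $\phi_{a(X_t),I_t}$. Then run $\tau\wedge n$. The rule $\sigma$ need not be efficient.

By construction, $\mathrm{ADD}(\sigma)$ is an average of $\mathrm{ADD}(\tau\wedge n)$ over gated models with all formulas open. It therefore suffices to check the hypothesis of Lemma 6.2.

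Fix $Q\in\mathcal Q$ and let $N_a=\lceil Np_*Q(a)/\bar P_0(a)\rceil$. Then $Np_*^2\le N_a\le N$. Consider three experiments. In each, $X_1,\ldots,X_n$ are i.i.d. with density $f_Q$, and $\tau$ receives the array, each $X_t$, a column $I_t$, and the corresponding solution.

1. In each row $a$, choose a uniformly random set $O_a$ of $N_a$ columns. Draw the formulas independently, from $\mathcal Y$ in these columns and from $\mathcal N$ elsewhere. Draw $I_t$ uniformly from $O_{a(X_t)}$.
2. Proceed as in Experiment 1, but draw all formulas from $\mathcal Y$.
3. Proceed as in Experiment 2, but draw $I_t$ uniformly from all $N$ columns.

Let $e_1,e_2,e_3$ be the corresponding values of

$$\mathsf E[e^{-\kappa(\tau\wedge n)}]=e^{-\kappa n}+\sum_{j<n}\rho(1-\rho)^j\,\mathsf P(\tau\le j). \tag{6.2}$$

Experiment 3 is a run of $\sigma$, so we must show that $e_3\le\alpha'$.

*Experiment 1.* The label law proportional to $\bar P_0(a)N_a$ is within $1/(Np_*)$ of $Q$ in total variation. Given the array, the data are therefore within $n/(Np_*)\le\eta$ of a pre-change sample from the gated model. Truncation at $n$ costs at most $\eta$. Hence $e_1\le\alpha+3\eta$.

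*From Experiment 1 to Experiment 2.* We use a hybrid argument. Condition on the sets $O_a$, on all $X_t$ and $I_t$, and on the seed. Change the laws of the formulas outside these sets from $\mathcal N$ to $\mathcal Y$, one formula at a time.

At each step, condition also on all the other formulas. No observation refers to the formula being changed. So every other input to the circuit for $\{\tau\le j\}$ is now fixed, including the solutions contained in the data. What remains is a circuit, no larger than before, applied to that one formula. By Lemma 6.3, its acceptance probability increases by at most $\eta/(rN)$. There are at most $rN$ steps, so (6.2) gives $e_2\le e_1+\eta$.

*From Experiment 2 to Experiment 3.* In both experiments, the array has the same law and is independent of $(X_t,I_t)_{t\le n}$. Given the $X_t$, the probability that some position $(a(X_t),I_t)$ is repeated is at most $n^2/(Np_*^2)\le\eta$ in each. Given no repetition, the columns are uniform over all sequences without repetition, by symmetry within each row. The two experiments thus differ by at most $\eta$ in total variation.

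Altogether, $e_3\le\alpha+5\eta=\alpha'$. □

## 7. ASYMPTOTIC PERFORMANCE OF THE BEST EFFICIENT ALGORITHM

Theorems 5.1, 5.2 and 6.1 identify $\Psi$, to within $O(\log(b/\rho))$, as the best delay that can be guaranteed efficiently over the models with a given law of $(U,V)$. The error is $o(\Psi)$ when $\alpha\to0$ and $\log(1/\rho)=o(b)$. We now evaluate $\Psi$.

**Theorem 7.1.** *Suppose that $J>0$. For $z\ge0$, let $\gamma(z)$ solve $J\gamma+G(z,\gamma)=1$. As $\alpha\to0$, with $\rho\le1/2$ allowed to depend on $\alpha$,*

$$\Psi\sim\begin{cases}\dfrac{b}{J+\kappa}, & \text{if }\rho b\to\infty,\\[2mm] b\displaystyle\int_0^\infty te^{-tz}\gamma(z)\,dz, & \text{if }\rho b\to t\in(0,\infty),\\[2mm] \dfrac bD, & \text{if }\rho b\to0 .\end{cases}$$

*If $J<D$, the integral lies strictly between $1/D$ and $1/J$.*

*Proof.* Let $\gamma_\kappa(z)$ solve $(J+\kappa)\gamma+G(z,\gamma)=1$. By homogeneity,

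$$\Psi/b=\mathsf E\big[\gamma_\kappa((\nu-1)/b)\big].$$

By (4.2), $G(z,\gamma)\to0$ as $z\to0$. By (4.2) and lower semicontinuity of the divergence, $G(z,\gamma)\to\gamma D(P_1\|P_0)$ as $z\to\infty$. Thus $\gamma_\kappa(z)$ is jointly continuous on $[0,\log2]\times[0,\infty]$, with $\gamma_\kappa(0)=1/(J+\kappa)$ and $\gamma_\kappa(\infty)=1/(D+\kappa)$.

In the three cases, $(\nu-1)/b$ converges in law to $0$, to an exponential variable of rate $t$, and to $\infty$. In the last two, $\kappa\to0$. This proves the formula.

If $J<D$, then $P_0\ne P_1$. Hence $0<G(z,\gamma)<\gamma D(P_1\|P_0)$ for $0<z<\infty$, which gives the last claim. □

So, when $J<D$ and $\log(1/\rho)=o(b)$, the classical rate can be guaranteed efficiently exactly when the mean time to the change is much longer than the delay.

Theorem 6.1 also covers the trivial split, for which $J=0$. If $D(f_0\|f_1)<\infty$ and $\rho$ is fixed, (4.2) then gives the lower bound $b/\kappa-O(1)$. This is the delay of the rule that ignores the data and stops at time $\lceil b/\kappa\rceil$.

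## 8. OPTIMALITY OF THE SCORE-BASED SHIRYAEV ALGORITHM

Gated models have discrete coordinates. We now show that the lower bound holds within a standard family of smooth models, used for example by Wu et al. (2024).

A Gauss-Bernoulli restricted Boltzmann machine (RBM) with a change $\theta$ in its visible bias has

$$\tilde f_0(x)=\sum_{h\in\{0,1\}^q}\exp\big(-\tfrac12\|x\|^2+v^\top x+x^\top Wh+\beta^\top h\big),\qquad \tilde f_1(x)=e^{\theta^\top x}\tilde f_0(x).$$

Its description is the list of rational parameters $(W,v,\beta,\theta)$. The sum factorizes over the coordinates of $h$, so the unnormalized densities and their scores are easy to compute.

Before the change, the hidden vector $H$ has law proportional to $\exp(\beta^\top h+\frac12\|v+Wh\|^2)$, and $X\mid H\sim N(v+WH,I)$. The change tilts the law of $H$ by $e^{\theta^\top Wh}$ and adds $\theta$ to the conditional mean. The law of $H$ given $X$ is a product of Bernoulli laws and does not change.

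Drawing $H$ from this conditional law gives the split

$$V=\theta^\top(X-v-WH)-\tfrac12\|\theta\|^2,\qquad U=\theta^\top X-V,\qquad J=\tfrac12\|\theta\|^2=\mathbb D_{\rm F}.$$

Moreover, $\nabla\log f_0(X)=\mathsf E[v+WH-X\mid X]$. The Hyvärinen increment with $\lambda=1$ is therefore

$$Z_1(X)=-\theta^\top\nabla\log f_0(X)-\tfrac12\|\theta\|^2=\mathsf E[V\mid X].$$

By Jensen's inequality, Lemma 3.1 applies with $\lambda=1$ and $\sigma^2\le2\mathbb D_{\rm F}$. Thus, on every RBM with a bias change, $\mathrm{PFA}(\tau_{ss})\le\alpha$ and

$$\mathrm{ADD}(\tau_{ss})\le\frac{b+\log(1/\rho)+2}{\mathbb D_{\rm F}+\kappa}+1 . \tag{8.1}$$

**Theorem 8.1.** *Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. Fix rational numbers $\mu,K>0$, together with $\alpha,\rho\in(0,1)$ and $\varepsilon>0$. Let $\tau$ be an efficient rule with $\mathrm{PFA}(\tau)\le\alpha$ on every RBM with a bias change. Then there is such a model with*

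$$\mathbb D_{\rm F}=\mu^2/2,\qquad \big|D-\mathbb D_{\rm F}-K\tanh(K/2)\big|\le\varepsilon,$$

*on which $\mathrm{ADD}(\tau)\ge\Psi-1/(\mathbb D_{\rm F}+\kappa)-\varepsilon$. Here $\Psi$ is computed from $J=\mathbb D_{\rm F}$ and two-point laws $P_0,P_1$ with odds $e^{-K},e^{K}$. It satisfies*

$$\Psi\ge\max\Big\{\frac{b-K/\rho}{\mathbb D_{\rm F}+\kappa},\ \ \frac{b}{\mathbb D_{\rm F}+\kappa+1+\log(1/\rho)}-1\Big\}. \tag{8.2}$$

*Proof.* We apply Theorem 6.1 to the pair

$$\tilde f_j(a,x_0)=\exp\big(-Ka-\tfrac12(x_0-2Ka/\mu)^2+j\mu x_0\big),\qquad a\in\{0,1\},\ x_0\in\mathbb R .$$

It has the split $U=2Ka+\mu^2/2$, $V=\mu x_0-U$, with $J=\mu^2/2$. The odds of $a=1$ are $e^{-K}$ before the change and $e^K$ after it. Hence

$$D(P_1\|P_0)=D(P_0\|P_1)=K\tanh(K/2).$$

We take $a$ itself as the label, so that $\delta=0$.

Given an array of formulas, construct a circuit of NAND gates that accepts $(a,i,w)$ exactly when $i$ is a column index and $\phi_{a,i}(w)=1$. Let $h\in\{0,1\}^q$ list its input and gate values, with $h_1=a$. Here $q\ge s$, and $q$ is polynomial in $s$.

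To a gate with inputs $z_1,z_2$ and output $z$, assign the penalty

$$z_1z_2+2(z-1)(z_1+z_2)+3(1-z).$$

It is $0$ if $z=\mathrm{NAND}(z_1,z_2)$, and at least $1$ otherwise. Let $\mathcal E(h)$ be the sum of these penalties and $1-h_{\rm out}$, where $h_{\rm out}$ is the output of the circuit. The zeros of $\mathcal E$ correspond one-to-one to the accepted inputs.

Now define an RBM with $v=0$. The first row of $W$ is $(2K/\mu)\mathbf e_1^\top$. For each monomial $\pm h_ih_j$ of $\mathcal E$ with $i\ne j$, counted with multiplicity, add a row $q(\mathbf e_i\mp\mathbf e_j)^\top$. On $\{0,1\}^q$, the function $\frac12\|Wh\|^2+q^2\mathcal E(h)$ is then affine.

Let $\theta$ be $\mu$ times the first visible unit vector. We can choose a rational $\beta$ so that the pre- and post-change laws of $H$ are proportional to

$$e^{-q^2\mathcal E(h)-Kh_1}\quad\text{and}\quad e^{-q^2\mathcal E(h)+Kh_1}.$$

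Under either law, $\mathsf P(\mathcal E(H)\ne0)\le2^qe^{K-q^2}$, which tends to $0$ uniformly as $s\to\infty$. Given $\mathcal E(H)=0$, the input bits of $H$ and the first visible coordinate have exactly the gated law. The other visible coordinates are the integer entries of $WH$ plus independent standard normal noise.

Thus $\tau$ induces a rule for gated models. It builds the RBM, evaluates the gates on each observation, adds normal noise stored in its seed, and runs $\tau$. Only polynomially many digits of the noise are needed, so this rule is efficient.

Each simulated observation is within $o(1)$ of a true RBM observation in total variation. For fixed $\rho$ and $n$, the false alarm probability and $\mathrm{ADD}(\tau\wedge n)$ therefore change by $o(1)$. Theorem 6.1, with $\varepsilon/2$ and large $s$, gives the delay bound. When all formulas are open, the odds of $H_1=1$ tend to $e^{\mp K}$, and (4.1) gives the claim about $D$.

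The first bound in (8.2) follows from $G(k,m)\le kK$. For the second, (4.2) gives $G(k,m)\le m(1+\log(1+k))$ for $m\ge1$. Hence

$$b\le F_k(y_k(b)+1)\le(y_k(b)+1)\big(J+\kappa+1+\log(1+k)\big).$$

Jensen's inequality and $\mathsf E[\log\nu]\le\log(1/\rho)$ finish the proof. □

We close the section with some remarks on this result.

1. For fixed $\rho$, $\mu$ and $K$, (8.1) and (8.2) show that the minimax delay among efficient rules is
$$\frac{|\log\alpha|}{\mathbb D_{\rm F}+|\log(1-\rho)|}+O(1),$$
and that $\tau_{ss}$ attains it. Without a computational constraint, $D$ replaces $\mathbb D_{\rm F}$. The ratio of the two delays can be made arbitrarily large by increasing $K$.

2. Suppose that $\rho\le1/2$, $\mathbb D_{\rm F}/\log(1/\rho)\to\infty$ and $b/\mathbb D_{\rm F}\to\infty$. The second bound in (8.2) then shows that $\tau_{ss}$ is first-order minimax among efficient rules, uniformly in $K$.

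3. The complexity assumption cannot be dropped. If $\mathrm{NP}\subset\mathrm{P/poly}$, approximate counting with an NP oracle (Stockmeyer 1985) yields polynomial-size circuits that approximate $c$ for RBMs. The classical rate can then be approached efficiently.

4. The hard model depends on $\tau$, $\alpha$ and $\rho$. Some such dependence is unavoidable, since the constant $c$ of any one model could be built into a rule.

## 9. CONCLUSION

We obtained matching upper and lower bounds on the Bayesian detection delay of efficient procedures for unnormalized models, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. The normalized part of the likelihood ratio contributes its full information. In the worst case, the remainder contributes only what can be learned by comparing post-change with pre-change observations, and this amount is a Jensen-Shannon divergence. For bias changes in restricted Boltzmann machines, the normalized part has mean equal to the Fisher divergence. For these models and a fixed prior, the replacement of the Kullback-Leibler divergence by the Fisher divergence cannot be avoided by any efficient algorithm with a universal false alarm guarantee.
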